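# Bayesian Nonparametric Learning of Asset Pricing Functionals: A Sharp Threshold for Convergence to Rational Expectations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an asset market whose agents hold a Gaussian process prior on the pricing functional. They update it by Bayes' rule, as if discounted payoffs followed a stable regression, and their beliefs set the prices from which they learn. Discount factors, dividends and the equilibrium price are bounded, and the state mixes geometrically. Priors have a bounded mean and full support, and satisfy a mild interpolation inequality.

Let $K$ be the pricing operator, $\rho$ its spectral radius and $w$ the top of the essential spectrum of its symmetric part. If $w<1$, beliefs converge almost surely to rational expectations under every such prior. If $w>1$, there is such a prior under which the root mean square mispricing grows almost surely like $T^{w-1+o(1)}$. This can happen at an expectationally stable equilibrium, so the E-stability principle fails for Bayesian learning in infinite dimension. When the state consists of the last $n$ values of a continuous i.i.d. shock, $w$ is an explicit function of $n$, the interest rate and the maximal Sharpe ratio.

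We also find the exact speed of learning. Suppose that $\rho>w$, that dividends contain a transitory shock with a bounded density, and that the prior's regression exponent exceeds $1-\rho$. Then the error is $T^{-(1-\rho)+o(1)}$ and aligns with the principal eigenfunction of $K$.

**JEL codes:** C11, C14, D83, D84, G12.

**Keywords:** Rational Expectations, Gaussian Process Prior, E-stability, Essential Spectrum, Posterior Consistency.

## 1 Introduction

This paper asks when agents who learn an asset pricing functional with a Gaussian process prior end up with rational expectations, and how long it takes them.

Lucas (1978) viewed rational expectations as the outcome of learning, but examined only a deterministic revision scheme. Simoni (2009) put a Gaussian process prior on the pricing functional of his model. She motivated her estimator by the idea that agents reach rational expectations by updating such a prior. Her theorems, however, concern an outside observer. For an agent, tomorrow's payoff includes tomorrow's price, which is set by beliefs. Past mistakes therefore remain in the data.

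We place the prior inside the economy and obtain three results, under Assumptions 1 and 2 below.

*(i) A threshold.* Convergence for all priors is decided by one number $w$, the top of the essential spectrum of $(K+K^*)/2$. Every prior converges if $w<1$, with no smoothness condition on the price or the transition law (Theorem 1). Some prior produces explosive prices if $w>1$ (Theorem 3). Simoni's Hilbert–Schmidt assumption gives $w=0$, so it makes her intuition correct in our setting.

*(ii) The speed.* If $\rho>w$, the prior's regression exponent exceeds $1-\rho$, and dividends have a transitory shock with a bounded density, the error is $T^{-(1-\rho)+o(1)}$ and is asymptotically one-dimensional (Theorem 2). At usual discount factors this is far slower than the usual nonparametric rates.

*(iii) A formula.* If agents condition on the last $n$ values of a continuous i.i.d. shock, then
$$w=\frac{\sqrt{1+\mathrm{SR}^2}}{R_f}\cos\frac{\pi}{n+1},$$
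where $R_f$ is the gross interest rate and SR the maximal Sharpe ratio (Theorem 4). With $R_f=1.02$ and $\mathrm{SR}=0.5$, six lags are safe for every prior and seven are not. The equilibrium price in this economy is a constant.

The literature on learning with feedback is mostly parametric: see Bray and Savin (1986), Marcet and Sargent (1989) and, for asset prices, Timmermann (1996). Its organizing idea is the E-stability principle (Evans and Honkapohja, 2001). It says that least squares or Bayesian regression learning converges when a certain differential equation is stable, which here means $\rho<1$. The slow exponent $1-\rho$ is known in finite dimension (Marcet and Sargent, 1995). The closest nonparametric work is Chen and White (1998, 2002), who give sufficient conditions for convergence, and rates, for Robbins–Monro procedures in Hilbert space. A Gaussian posterior has a random operator gain, and in infinite dimension the prior never drops out of that gain. To our knowledge, no sharp condition for its convergence was known.

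The mechanism behind our instability has several relatives. Stochastic gradient learning need not obey E-stability (Giannitsarou, 2005; Evans, Honkapohja and Williams, 2010). Temporal difference learning can diverge on a restricted set of features (Baird, 1995; Tsitsiklis and Van Roy, 1997), and our recursion is an infinite-dimensional version of the filter of Choi and Van Roy (2006). Galerkin approximations can have spurious eigenvalues in the essential numerical range (Pokrzywa, 1979; Descloux, 1981), which is what suggests $w$. Here the instability arises under exact Bayesian updating of a prior with full support, and we prove that $w<1$ rules it out.

Section 2 presents the economy and Section 3 the learning process. Section 4 treats consistency and speed, and Section 5 destabilizing priors. Section 6 concludes. Proofs are in the Appendix.

## 2 The Asset Pricing Model

### 2.1 Rational Expectations Equilibrium

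Let $Y_t$ be the state, $M_{t+1}$ the stochastic discount factor and $D_{t+1}$ the dividend. An equilibrium pricing functional solves
$$p_*=r+Kp_*,\qquad Kf(y)=\mathbb E[M_{t+1}f(Y_{t+1})\mid Y_t=y],\tag{1}$$
where $r(y)=\mathbb E[M_{t+1}D_{t+1}\mid Y_t=y]$.

**Assumption 1**

*(i) $\{Y_t\}_{t\ge0}$ is a stationary Markov chain on a standard Borel space, with law $\pi$ and geometrically decaying $\beta$-mixing coefficients. The space $\mathcal X=L^2(\pi)$ is infinite dimensional.*

*(ii) $M_{t+1}=M(Y_t,Y_{t+1})$, with $0<\underline M\le M\le\bar M<\infty$.*

*(iii) $D_{t+1}=d(Y_t,Y_{t+1})+\eta_{t+1}$, where $d$ is positive and bounded. The $\eta_t$ are i.i.d., bounded, centred and independent of the states. They may be zero.*

*(iv) Equation (1) has a bounded nonnegative solution $p_*$.*

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $\mathcal X$.

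### 2.2 Characterization of the Operator

The operator $K$ is bounded on $\mathcal X$. Let $\rho$ be its spectral radius, and put
$$w=\max\sigma_{\rm ess}\big((K+K^*)/2\big).$$
The equilibrium is *E-stable* if $\dot p=r+Kp-p$ is exponentially stable, that is, if $\rho<1$.

If $K$ is compact, then $w=0$. In general,
$$w\le\|K\|\le\sup_y\mathbb E[M_{t+1}^2\mid Y_t=y]^{1/2}.$$
Simoni (2009, Section 2.3) asserts that $\|K\|<1$. Her argument controls the supremum norm only, and Section 5.2 shows that the norm on $\mathcal X$ can exceed one.

**Lemma 1** *Let Assumption 1 hold. For $\kappa>w$, the spectrum of $K$ in $\{\operatorname{Re}z\ge\kappa\}$ consists of finitely many eigenvalues of finite algebraic multiplicity. If $\rho>w$, then $\rho<1$, it is an algebraically simple eigenvalue, and the associated eigenfunctions $\varphi$ of $K$ and $\varphi^*$ of $K^*$ are positive.*

Thus $w<1$ implies $\rho<1$, and $w\ge1$ implies $\rho\le w$. We normalize $\|\varphi\|=\langle\varphi,\varphi^*\rangle=1$. The function $\varphi$ is the principal eigenfunction of Hansen and Scheinkman (2009).

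## 3 Bayesian Learning

### 3.1 Prior Distribution

The prior on $p$ is Gaussian on $\mathcal X$, with mean $p_0$ and covariance operator $\Omega$. Its reproducing kernel Hilbert space is $\mathcal H=\Omega^{1/2}\mathcal X$.

**Assumption 2** *The mean $p_0$ is bounded, $\Omega$ is injective, and for some $a\in(0,1)$,*
$$\|h\|_\infty\le C\|h\|^{a}\|h\|_{\mathcal H}^{1-a}\qquad(h\in\mathcal H).\tag{2}$$

We call such a prior *regular*. Injectivity means that it has full support. After modifying functions on one $\pi$-null set, (2) holds pointwise and $\mathcal H$ has a bounded kernel $k$.

Let
$$\alpha_t(f)^2=\inf_{h\in\mathcal H}\big\{\|f-h\|^2+\|h\|_{\mathcal H}^2/t\big\}.$$
A *regression exponent* is any $\theta\in[0,a/2]$ with $\alpha_t(p_*-p_0)=O(t^{-\theta})$. The value $\theta=0$ is always allowed. Without feedback, the posterior mean has error $O(T^{-\theta}\log T)$ (Lemma 3).

For example, let $\pi$ have a density on $[0,1]^n$ that is bounded above and away from zero. Every Hölder continuous kernel then satisfies (2). A Matérn prior of regularity $\nu$ has $a=2\nu/(2\nu+n)$. If $p_*-p_0$ has Sobolev smoothness $\nu$, we may take $\theta=\nu/(2\nu+n)$, the minimax exponent for regression.

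### 3.2 Posterior Distribution and Market Price

Let $P_t$ be the market price and $Z_t=M_{t+1}(D_{t+1}+P_{t+1})$ the realized discounted payoff. Under rational expectations $\mathbb E[Z_t\mid Y_t]=p_*(Y_t)$, which is the regression (6) of Simoni (2009).

Agents believe that $Z_t$ equals $p(Y_t)$ plus independent $N(0,\sigma^2)$ noise. As in Bray and Savin (1986), they ignore the effect of their learning on this relation. Rescaling $\Omega$, we set $\sigma^2=1$.

Write $k_s=k(Y_s,\cdot)$ and $A_T=I+\sum_{s<T}k_s\otimes k_s$, an operator on $\mathcal H$. The posterior mean given $(Y_s,Z_s)_{s<T}$, and the next price, are
$$\hat p_T=p_0+A_T^{-1}\sum_{s<T}k_s\{Z_s-p_0(Y_s)\},\qquad P_{T+1}=\hat p_T(Y_{T+1}).\tag{3}$$
The second equation is the Euler equation under the agents' beliefs, with the usual one-period lag in updating. Beliefs are never truncated or projected. We measure realized mispricing by
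$$\mathcal E_T=\Big(\frac1T\sum_{t=1}^T\{P_t-p_*(Y_t)\}^2\Big)^{1/2}.$$

## 4 Asymptotic Analysis

### 4.1 Posterior Consistency

**Theorem 1** *Let Assumptions 1 and 2 hold.*

*(i) If $w<1$, then $\|\hat p_T-p_*\|\to0$ and $\mathcal E_T\to0$ almost surely.*

*(ii) For any $w$, any regression exponent $\theta$ and any $\kappa>\max\{\rho,w,1-\theta\}$, almost surely*
$$\|\hat p_T-p_*\|+\mathcal E_T=O(T^{\kappa-1}).$$

The posterior variance of $p(y)$ is $O(T^{-a})$ uniformly in $y$, by (9) below. In case (i) the whole posterior therefore concentrates at $p_*$.

### 4.2 Speed of Convergence

The next assumption prevents the slowest component of the error from vanishing by accident.

**Assumption 3** *The shock $\eta_t$ has a bounded Lebesgue density.*

**Theorem 2** *Let Assumptions 1–3 hold, and let $\rho>\max\{w,1-\theta\}$ for some regression exponent $\theta$. Almost surely,*
$$\|\hat p_T-p_*\|=T^{-(1-\rho)+o(1)},\qquad\mathcal E_T=T^{-(1-\rho)+o(1)},$$
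*and $(\hat p_T-p_*)/\|\hat p_T-p_*\|$ converges in $\mathcal X$ to $\varphi$ or to $-\varphi$.*

*If also $\alpha_t(\varphi^*)=O(t^{-\epsilon})$ for some $\epsilon>0$, there is an almost surely nonzero random variable $\xi$ such that*
$$T^{1-\rho}(\hat p_T-p_*)\to\xi\varphi\quad\text{in }\mathcal X,\text{ almost surely.}$$

Since $\varphi>0$, the dominant error is a persistent overpricing or a persistent underpricing.

### 4.3 Comparison with Econometric Estimation

An econometrician re-evaluates all past payoffs at each candidate functional. With a constant discount factor this attains regression rates under suitable conditions (Chen and Qi, 2022). Kankanala (2025) gives contraction rates for quasi-posteriors in general conditional moment models. Agents instead use the prices at which trades took place.

Take Lucas' discount factor $\beta U'(C_{t+1})/U'(C_t)$, with consumption a function of the state, marginal utility bounded above and away from zero, and $K$ compact. Then $\rho=\beta$ and $\varphi\propto1/U'$. At $\beta=0.97$, the value in Simoni's simulation, Theorem 2 gives the rate $T^{-0.03}$ for every prior with $\theta>0.03$. At that rate, halving the error takes about $10^{10}$ times as much data.

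Within that range, smoothness and the dimension of the state do not affect the exponent. The agents are also overconfident. Their posterior has spread $O(T^{-a/2})$, so credible balls of fixed level around $\hat p_T$ eventually exclude $p_*$.

## 5 Priors with Destabilizing Power

### 5.1 Sharpness of the Threshold

At date $T$ the posterior moves mainly in directions whose prior variance exceeds $1/T$. Suppose that agents can learn along $f$ but cannot yet learn along $Kf-wf$. Then $f$ acts as an eigenfunction with eigenvalue $w$. A prior with full support eventually corrects each such error, but it can keep supplying new ones.

Formally, suppose that for all large $T$ there are $f_T\in\mathcal H$ and numbers $w_T\to w$ such that, with $z_T=Kf_T-w_Tf_T$,
$$\|f_T\|=1,\qquad\|f_T\|_{\mathcal H}\le T^{o(1)},\qquad\langle z_T,\Omega z_T\rangle\le T^{-2}.\tag{4}$$

**Proposition 1** *Let Assumptions 1 and 2 and condition (4) hold, with $w\ge\rho$ and $w>1/2$. Suppose that either*

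*(A) Assumption 3 holds, or*

*(B) $\sup_yk(y,y)\le1/(2+2\bar M)$, and $p_0-p_*$ is an independent, almost surely bounded draw from $N(0,\Omega)$.*

*Then, almost surely,*
$$\liminf_{T\to\infty}\frac{\log\mathcal E_T}{\log T}\ge w-1,\qquad\limsup_{T\to\infty}\frac{\log\|\hat p_T-p_*\|}{\log T}\ge w-1.$$

**Theorem 3** *Let Assumption 1 hold, with $w\ge\rho$ and $w>1/2$. Both inequalities hold if $w>1$. There is a regular prior for which every $\theta\in[0,1/2)$ is a regression exponent, and yet almost surely*
$$\mathcal E_T=T^{w-1+o(1)},\qquad\limsup_{T\to\infty}\frac{\log\|\hat p_T-p_*\|}{\log T}=w-1.$$
*Under Assumption 3 this prior can be centred at $p_*$.*

### 5.2 Lags and the Sharpe Ratio

Let $X_t$ be i.i.d. uniform on $[0,1]$, for instance the quantile of consumption growth. Let $M_{t+1}=m(X_{t+1})$, where $m$ is positive and Lipschitz and $\int m=1/R_f<1$. Let $D_t=1+\eta_t$, so that $p_*=1/(R_f-1)$. Agents use the state $Y_t=(X_t,\dots,X_{t-n+1})$. The maximal Sharpe ratio is $\mathrm{SR}=\operatorname{sd}(M)/\mathbb EM$ (Hansen and Jagannathan, 1991).

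Put $\bar m=m/\|m\|$ and $c_j=\sqrt{2/(n+1)}\,\sin(j\pi/(n+1))$. For $h\in L^2[0,1]$ with $\int h=0$, define
$$U_jh(x_1,\dots,x_n)=\bar m(x_1)\cdots\bar m(x_{j-1})h(x_j),\qquad U=\sum_{j=1}^nc_jU_j.$$
Consider the prior
$$p=p_0+U\Big(B-\int_0^1B\Big)+\Xi.\tag{5}$$
Here $B$ is a Brownian motion and $\Xi$ is an independent centred Gaussian process with kernel $e^{-|y-y'|^2}$. Thus (5) adds a nonlinear distributed lag to a squared exponential prior.

**Theorem 4** *In this economy $\rho=1/R_f<1$ and*
$$w=\frac{\sqrt{1+\mathrm{SR}^2}}{R_f}\cos\frac{\pi}{n+1}.$$
*If $w<1$, learning converges for every regular prior. The prior (5) is regular for every bounded $p_0$. If $w>1$ and Assumption 3 holds, it gives $\mathcal E_T=T^{w-1+o(1)}$ almost surely, even when $p_0=p_*$.*

The choice $m(x)=\{1+\sqrt3(1/2-x)\}/1.02$ has $\mathrm{SR}=0.5$. It gives $w\approx0.988$ for $n=6$ and $w\approx1.013$ for $n=7$. In both cases the equilibrium is E-stable and $K$ is a contraction in the supremum norm.

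## 6 Conclusions

In a bounded, geometrically mixing economy, every regular Gaussian prior leads to rational expectations if $w<1$, and some regular prior leads to explosive prices if $w>1$. The spectral radius, which decides stability in the parametric theory, sets the speed under the conditions of Theorem 2.

We have not settled the boundary case $w=1$, or classified the individual priors that still converge when $w>1$. Unbounded discount factors are also outside our assumptions.

## Appendix A: Proofs

Constants $c,C>0$ are deterministic and may change from line to line. The meaning of "large $t$" may depend on the sample path. In Lemmas 2, 4 and 5 it depends on the states only, not on the dividend shocks or on the solution considered.

### A.1 Proof of Lemma 1

Take $w<w'<\kappa$, and let $F$ be the positive part of $(K+K^*)/2-w'I$. It has finite rank, and
$$\langle f,(K-F)f\rangle\le w'\|f\|^2.\tag{6}$$
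Hence $z-(K-F)$ is invertible for $\operatorname{Re}z>w'$. The analytic Fredholm theorem gives the first claim.

Since $K$ is positive, $\rho$ belongs to its spectrum. If $\rho>w$, it is therefore a pole of the resolvent. The operator $K$ is irreducible because $M>0$ and the chain is ergodic. For an irreducible positive operator, a spectral radius that is a pole is algebraically simple, with almost everywhere positive right and left eigenfunctions (Schaefer, 1974, Chapter V, §5). Finally, (1) gives $(1-\rho)\langle\varphi^*,p_*\rangle=\langle\varphi^*,r\rangle>0$, so $\rho<1$. ∎

### A.2 Sample Moments

On $\mathcal H$ put $\langle h,g\rangle_t=\langle h,g\rangle+\langle h,g\rangle_{\mathcal H}/t$. Condition (2) gives $\|h\|_\infty^2\le Ct^{1-a}\|h\|_t^2$.

Let $\Pi_t=\Omega(\Omega+I/t)^{-1}$. Diagonalizing $\Omega$ shows that, for $h\in\mathcal H$ and $f\in\mathcal X$,
$$\langle h,\Pi_tf\rangle_t=\langle h,f\rangle,\qquad\|\Pi_tf\|_t^2\le\min\{\|f\|^2,\ t\langle f,\Omega f\rangle\},\tag{7}$$
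$$\|h-\Pi_th\|_t\le t^{-1/2}\|h\|_{\mathcal H},\qquad\|f-\Pi_tf\|\le\alpha_t(f)\to0.\tag{8}$$

Define a *grid* starting at $1$, in which the successor of $t$ is $t'=t+\ell$ with $\ell=\lceil t^{1-a/2}\rceil$. Put $\tau=\ell/t$ and $b=a/5$. Over the grid, $\sum\tau=\infty$, while $\sum\tau t^{-\epsilon}<\infty$ for every $\epsilon>0$. In particular $\sum\tau^2<\infty$. In Lemmas 2 and 4, sums over $j$ run over $t\le j<t'$.

**Lemma 2** *Almost surely, for all large grid points $t$ and all $h,g\in\mathcal H$, each of*
$$\frac1t\langle h,A_tg\rangle_{\mathcal H}-\langle h,g\rangle_t,\qquad\frac1\ell\sum_jh(Y_j)g(Y_j)-\langle h,g\rangle,$$
$$\frac1\ell\sum_jh(Y_j)M_{j+1}g(Y_{j+1})-\langle h,Kg\rangle$$
*is at most $t^{-b}\|h\|_t\|g\|_t$ in absolute value.*

*Proof.* In $(\mathcal H,\|\cdot\|_t)$, evaluation at $Y_j$ is represented by a vector $\psi_j$ with $\|\psi_j\|_t^2\le J:=Ct^{1-a}$ and $\mathbb E\,\psi_j\otimes\psi_j\le I$. We must bound centred averages of $N\in\{\ell,t\}$ operators $S_j$, equal to $\psi_j\otimes\psi_j$ or $M_{j+1}\psi_j\otimes\psi_{j+1}$. They satisfy $\|S_j\|\le CJ$. Both $\mathbb ES_jS_j^*$ and $\mathbb ES_j^*S_j$ have norm at most $CJ$ and trace at most $CJ^2$.

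We use the following Bernstein inequality (Minsker, 2017, applied to self-adjoint dilations). Let independent centred Hilbert–Schmidt operators have norms at most $J$. Let the two variance operators of their sum have norm at most $V$ and trace at most $dV$, with $d\ge1$. For $x\ge1$, the sum then has norm at most $C(\sqrt{Vx}+Jx)$ with probability at least $1-Cde^{-x}$.

Split the indices into $\lceil C\log t\rceil$ residue classes. By geometric mixing, the pairs $(Y_j,Y_{j+1})$ in one class are within total variation $t^{-3}$ of independent pairs. Apply the inequality to each class, with $d=CJ$ and $x=C\log t$. With probability $1-O(t^{-2})$, the centred averages have norm at most
$$C(\sqrt{J/N}+J/N)\log^2t\le Ct^{-a/4}\log^2t.$$
Borel–Cantelli completes the proof. ∎

Since $A_T$ increases with $T$, it follows for all large $T$ and all $h\in\mathcal H$ that
$$\begin{gathered}\langle h,A_Th\rangle_{\mathcal H}\ge cT\|h\|_T^2,\qquad\|A_T^{-1}h\|_T\le CT^{-1/2}\|h\|_{\mathcal H},\\ \sup_y\langle k(y,\cdot),A_T^{-1}k(y,\cdot)\rangle_{\mathcal H}\le CT^{-a}.\end{gathered}\tag{9}$$
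Write $\chi_s=A_{s+1}^{-1}k_s$ for the gain. Then $\|\chi_s\|_\infty=O(s^{-a})$, and the rank-one inversion formula gives
$$A_s^{-1}-A_{s+1}^{-1}=\big(1+\langle k_s,A_s^{-1}k_s\rangle_{\mathcal H}\big)\,\chi_s\otimes\chi_s.\tag{10}$$

### A.3 Learning without Feedback

Let $\tilde p_T$ be the posterior mean (3) computed from the responses
$$M_{s+1}\{D_{s+1}+p_*(Y_{s+1})\}=p_*(Y_s)+\varepsilon_{s+1}.$$
The $\varepsilon_s$ are bounded martingale differences. Put $v_s=(\tilde p_s-p_*)(Y_{s+1})$.

**Lemma 3** *Almost surely, $\|\tilde p_T-p_*\|^2+T^{-1}\sum_{s<T}v_s^2$ tends to zero and is $O(T^{-2\theta}\log^2T)$.*

*Proof.* We use the least squares energy identity, as in Lai and Wei (1982). Fix $u\in\mathcal H$. Put $\delta=p_*-p_0-u$, $h_s=\tilde p_s-p_0-u$, $\tilde e_s=(\tilde p_s-p_*)(Y_s)$ and $l_s=\chi_s(Y_s)$. Since $h_{s+1}=h_s+\chi_s(\varepsilon_{s+1}-\tilde e_s)$,
$$\langle h_{s+1},A_{s+1}h_{s+1}\rangle_{\mathcal H}-\langle h_s,A_sh_s\rangle_{\mathcal H}=\{\delta(Y_s)+\varepsilon_{s+1}\}^2-(1-l_s)(\varepsilon_{s+1}-\tilde e_s)^2.$$

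We have $1-l_s\ge c$ because $k$ is bounded, and $\sum_{s<T}l_s=O(T^{1-a})$. The martingale strong law gives
$$\sum_{s<T}(1-l_s)\tilde e_s\varepsilon_{s+1}=o\Big(\sum_{s<T}\tilde e_s^2\Big)+O(1).$$
Sum the identity and use (9). For large $T$ and all $u$, the quantity $\|\tilde p_T-p_*\|^2+T^{-1}\sum_{s<T}\tilde e_s^2$ is at most
$$C\Big[\|\delta\|^2+\frac{\|u\|_{\mathcal H}^2}T+\frac1T\sum_{s<T}\delta(Y_s)^2+\frac1T\Big|\sum_{s<T}\delta(Y_s)\varepsilon_{s+1}\Big|\Big]+O(T^{-a}).$$

For fixed $u$ the bracket tends to $2\|\delta\|^2$, which can be made arbitrarily small. For the rate, on $2^i\le T<2^{i+1}$ take the $u$ that attains $\alpha_{2^i}(p_*-p_0)$. By Doob's inequality, the maximum of the bracket over this range has mean $O(2^{-2\theta i})$. It is therefore almost surely $O(i^22^{-2\theta i})$.

Finally, $v_s=\tilde e_{s+1}-\chi_s(Y_{s+1})(\varepsilon_{s+1}-\tilde e_s)$, which transfers both bounds to $v$. ∎

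### A.4 The Feedback Recursion

Put $g_T=\hat p_T-\tilde p_T\in\mathcal H$. The mispricing at date $s+1$ is $e_s=g_s(Y_{s+1})+v_s$, and $A_Tg_T=\sum_{s<T}k_sM_{s+1}e_s$. Pairing with $g_T$ and using Cauchy–Schwarz and (9) gives, for large $T$,
$$\|g_T\|_T\le C\mathcal E_T.\tag{11}$$
In recursive form,
$$g_{s+1}=g_s+\chi_s\zeta_s,\qquad\zeta_s=M_{s+1}\{g_s(Y_{s+1})+v_s\}-g_s(Y_s).\tag{12}$$

The next two lemmas apply to every solution of (12), with any initial value and any real inputs $v_s$. A solution is *homogeneous* if its inputs vanish. Put $\bar v_t^2=\ell^{-1}\sum_{t\le j<t'}v_j^2$.

**Lemma 4** *Almost surely, for all large grid points $t$,*

*(a) $\|g_{t'}-g_t+\tau\Pi_t(I-K)g_t\|_t\le C\tau(t^{-b}\|g_t\|_t+\bar v_t)$;*

*(b) $\max_{t\le j\le t'}\|g_j-g_t\|_t\le C\tau(\|g_t\|_t+\bar v_t)$;*

*(c) $\sum_je_j^2\le C\ell(\|g_t\|_t^2+\bar v_t^2)$.*

*Proof.* Give vectors indexed by the block the norm $|x|_\ell^2=\ell^{-1}\sum_jx_j^2$. By Lemma 2 and the supremum bound, the vectors $(h(Y_j))_j$ and $(h(Y_{j+1}))_j$ have norm at most $C\|h\|_t$. In particular $A_{t'}\le(1+C\tau)A_t$. By (10),
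$$\sum_j\chi_j\otimes\chi_j\le A_t^{-1}-A_{t'}^{-1}\le C\tau A_t^{-1}.$$
With (9), this gives
$$\Big\|\sum_jx_j\chi_j\Big\|_t\le C\tau|x|_\ell.\tag{13}$$

The matrices $(\chi_i(Y_j))_{j,i}$ and $(\chi_i(Y_{j+1}))_{j,i}$ therefore have norm at most $C\tau$. Their strictly lower triangular parts have norm at most $C\tau\log t$. Indeed, repeated halving splits $\{i<j\}$ into $\lceil\log_2\ell\rceil$ families of rectangles, with disjoint rows and columns within each family. This is the triangular truncation bound of Kwapień and Pełczyński (1970).

Let $\Delta_j=g_j-g_t=\sum_{t\le i<j}\chi_i\zeta_i$. The vectors $(\Delta_j(Y_j))_j$ and $(\Delta_j(Y_{j+1}))_j$ have norm at most $C\tau\log t\,|\zeta|_\ell$. By (12),
$$|\zeta|_\ell\le C(\|g_t\|_t+\bar v_t)+C\tau\log t\,|\zeta|_\ell.$$
The last term can be absorbed for large $t$. This proves (c), and (13) gives (b).

For (a), start from
$$A_{t'}\Delta_{t'}=\sum_jk_j\{M_{j+1}g_t(Y_{j+1})-g_t(Y_j)\}+\sum_jk_jM_{j+1}\{v_j+\Delta_j(Y_{j+1})\}.$$
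Pair it in $\mathcal H$ with $h/t$, where $\|h\|_t=1$, and apply Lemma 2.

- The left side is $\langle h,\Delta_{t'}\rangle_t+O(t^{-b}\|\Delta_{t'}\|_t)$.
- The first sum is $-\tau\langle h,(I-K)g_t\rangle+O(\tau t^{-b}\|g_t\|_t)$.
- The second sum is $O(\tau\bar v_t+\tau^2\log t\,|\zeta|_\ell)$.

Now use (7), part (b) and $\tau\log t=O(t^{-b})$. ∎

**Lemma 5** *Let $\kappa>\max\{w,1/2\}$, with no spectrum of $K$ on $\operatorname{Re}z=\kappa$. Put $\gamma=2(1-\kappa)<1$, and let $\Gamma$ be the spectral projection of $K$ for $\operatorname{Re}z>\kappa$. For each $\delta>0$ there is a bounded quadratic form $q$ on $\mathcal X$, negative definite on the range of $\Gamma$, with*
$$q(f)\ge\|f-\Gamma f\|^2-\delta\|\Gamma f\|^2.\tag{14}$$
*Moreover, $W_t(g)=q(g)+\|g\|_{\mathcal H}^2/t$ satisfies, almost surely for all large grid points,*
$$(t')^\gamma W_{t'}(g_{t'})\le t^\gamma W_t(g_t)-c\tau t^\gamma\|g_t\|_t^2+C\tau t^\gamma\bar v_t^2.\tag{15}$$

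*Proof.* We use Lyapunov's integral construction, arranged so that $q$ is a compact perturbation of $\|\cdot\|^2$. Let $N=\kappa I-K$ and $f^\circ=f-\Gamma f$, and take $F$ from (6). Define
$$q(f)=\|f^\circ\|^2+2\int_0^\infty\|F^{1/2}e^{-xN}f^\circ\|^2dx-\delta'\int_0^\infty\|e^{xN}\Gamma f\|^2dx.$$
Both integrands decay exponentially. The form is negative definite on the range of $\Gamma$, and (14) holds for small $\delta'>0$. Since $F$ and $\Gamma$ have finite rank, $q(f)=\langle f,(I+G)f\rangle$ with $G$ compact and self-adjoint.

By (6), the derivative of $q(e^{-xN}f)$ at $x=0$ is
$$-2\langle f^\circ,(N+F)f^\circ\rangle-\delta'\|\Gamma f\|^2\le-2c\|f\|^2.$$
Hence $\langle f,(I+G)(I-K)f\rangle\ge(1-\kappa)q(f)+c\|f\|^2$.

Write $g=g_t$, and note that $W_t(g)=\|g\|_t^2+\langle g,Gg\rangle$. Because $G$ is compact and $\Pi_t\to I$ strongly, $\|G\Pi_t-G\|\to0$. By (7), the bilinear form of $W_t$ satisfies
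$$W_t\big(g,\Pi_t(I-K)g\big)=\langle g,(I+G\Pi_t)(I-K)g\rangle\ge(1-\kappa)q(g)+(c-o(1))\|g\|^2.$$
Use Lemma 4(a) and $1/t'=(1-\tau+O(\tau^2))/t$. This gives
$$\begin{aligned}W_{t'}(g_{t'})\le{}&(1-\gamma\tau)W_t(g)-\tau\big\{2c\|g\|^2+(1-\gamma)\|g\|_{\mathcal H}^2/t\big\}\\&+\tau\big\{o(1)\|g\|_t^2+C\|g\|_t\bar v_t+C\bar v_t^2\big\}.\end{aligned}$$
Absorb the cross term, and multiply by $(t')^\gamma=t^\gamma(1+\gamma\tau+O(\tau^2))$. ∎

### A.5 Proof of Theorem 1

Take $\kappa>\max\{\rho,w,1/2\}$. Then $\Gamma=0$ and $W_t(g)\ge\|g\|_t^2$. Summing (15) gives, on the grid,
$$\|g_t\|_t^2=O\Big(t^{-\gamma}+t^{-\gamma}\sum_{1\le s<t}s^{\gamma-1}v_s^2\Big).$$

If $w<1$, Lemma 1 lets us take $\kappa<1$. Then $\gamma>0$, and the right side tends to zero by Lemma 3 and summation by parts.

If $\kappa>1-\theta$, then $\gamma<2\theta$. The series converges by Lemma 3, so $\|g_t\|_t=O(t^{\kappa-1})$. Note that $1-\theta>1/2$.

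In both cases Lemma 4(b) extends the conclusion to all dates, since $\tau^2\bar v_t^2\le t^{-1}\sum_{s<t'}v_s^2$. Summing Lemma 4(c), with $\gamma<1$, gives the claim for $\mathcal E_T$. Lemma 3 controls the remaining term $\tilde p_T-p_*$. ∎

### A.6 Proof of Theorem 2

Let $h^{(s)}$ be the homogeneous solution with value $\chi_s$ at date $s+1$. By (3), given the states and the other shocks, $\hat p_T$ and $\tilde p_T$ are affine in $\eta_{s+1}$ for $T>s$. Their slopes are
$$M_{s+1}h_T^{(s)}\quad\text{and}\quad M_{s+1}A_T^{-1}k_s.\tag{16}$$

Take $\kappa\in(\max\{w,1-\theta\},\rho)$ so close to $\rho$ that $\rho$ is the only spectral point with real part at least $\kappa$. Then $\Gamma f=\langle\varphi^*,f\rangle\varphi$ and $\gamma<2\theta$. For a sequence $g$ in $\mathcal H$, put $\Lambda(g)=\sum\tau t^\gamma\|g_t\|_t^2$, summed over the grid. Sequences with finite $\Lambda$ form a vector space.

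*Step 1: some $h^{(s)}$ has infinite $\Lambda$.* Let $\mathcal H_s$ be the subspace of initial values at date $s$ whose homogeneous solution has finite $\Lambda$. Fix a large grid point $t$.

For a homogeneous solution, (15) shows that $u^\gamma W_u(g_u)$ decreases over grid points $u\ge t$. Its limit is $-\infty$ if $\Lambda=\infty$. Its limit is $0$ if $\Lambda<\infty$, because $\sum\tau=\infty$. So $\mathcal H_t$ is defined by the conditions $W_u(g_u)\ge0$, and is closed. It is a proper subspace, since a fixed $h\in\mathcal H$ close to $\varphi$ has $W_t(h)<0$ for large $t$.

Suppose that $\chi_s\in\mathcal H_{s+1}$ for all $s\ge t$. One step of (12) adds a multiple of $\chi_s$, so $\mathcal H_s=\mathcal H_{s+1}$. Thus $\mathcal H_t$ contains every $\chi_s$ with $s\ge t$.

If $h$ is orthogonal in $\mathcal H$ to these vectors, (10) gives $A_t^{-1}h=A_T^{-1}h$ for all $T\ge t$. But $A_T^{-1}\to0$ strongly, by (9), the bound $A_T^{-1}\le I$ and the density of the span of the $k(y,\cdot)$. So $h=0$ and $\mathcal H_t=\mathcal H$, a contradiction.

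*Step 2: the actual solution has infinite $\Lambda$.* Condition on the states, and take $s$ from Step 1. By (9) and $\gamma<1$, the sequence $A_T^{-1}k_s$ has finite $\Lambda$. By (16), once the other shocks are fixed, at most one value of $\eta_{s+1}$ makes $\Lambda(\hat p-\tilde p)$ finite. Under Assumption 3, $\Lambda(g)=\infty$ almost surely.

*Step 3: rate and direction.* By Lemma 3, $\sum\tau t^\gamma\bar v_t^2<\infty$. Hence (15) gives $t^\gamma W_t(g_t)\to-\infty$, for every $\delta$. For large $t$ we then have
$$\|g_t\|_{\mathcal H}^2/t+|W_t(g_t)|=-q(g_t)\le C\|g_t\|^2.$$
Together with (14), this yields
$$t^\gamma\|g_t\|^2\to\infty,\qquad\|g_t\|_t\le C\|g_t\|,\qquad\|g_t-\Gamma g_t\|=o(\|g_t\|).$$

By Lemma 4(b), $g$ changes by $o(\|g_t\|)$ within a block. So the sign of $\langle\varphi^*,g_T\rangle$ is eventually constant, and $g_T/\|g_T\|$ converges to $\varphi$ or $-\varphi$. By Lemma 3, $\|\tilde p_T-p_*\|=o(\|g_T\|)$. Letting $\kappa\uparrow\rho$, and using (11) and Theorem 1, gives both rates.

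*Step 4: the limit.* Put $\xi_t=\langle\varphi^*,g_t\rangle$. Lemma 4(a), (8) and Step 3 give
$$\xi_{t'}/\xi_t=1-(1-\rho)\tau+O\big(\tau\{t^{-b}+\alpha_t(\varphi^*)+t^{\gamma/2}\bar v_t\}\big).$$
If $\alpha_t(\varphi^*)=O(t^{-\epsilon})$, the remainders are summable. For the last term, use Cauchy–Schwarz and $\sum\tau t^{\gamma'}\bar v_t^2<\infty$ with $\gamma<\gamma'<2\theta$. Hence $t^{1-\rho}\xi_t$ has a finite nonzero limit, and Step 3 completes the proof. ∎

### A.7 Proof of Proposition 1

Condition on the states and fix a large integer $L$. For large $i$, let $t$ and $T$ be the first grid points above $2^i$ and $2^{Li}$. Write $f=f_T$ and $\omega=w_T$. Note that $\|f\|_{\mathcal H}\le t^{o(1)}$.

*Step 1: amplification.* We claim that every homogeneous solution with $\|g_t-f\|_t\le t^{-b}$ satisfies
$$\|g_T\|\ge T^{w-1}t^{-w-1}.\tag{17}$$
For grid points $u\in[t,T]$, (4), (7) and (8) give
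$$\|\Pi_u(I-K)f-(1-\omega)f\|_u\le Cu^{-1/2}\|f\|_{\mathcal H}+T^{-1/2}\le t^{-b}.$$
By Lemma 4(a), the block starting at $u$ maps $f$ to $\{1+(\omega-1)\tau_u\}f$, with an error of norm at most $C\tau_ut^{-b}$. Let $\lambda_u$ be the product of these factors from $t$ up to $u$. Then $\lambda_u\asymp(u/t)^{\omega-1}$.

Fix $0<\epsilon<b/(2L)$. Lemma 5 with $\kappa=w+\epsilon$ shows that homogeneous solutions obey
$$\|g_T\|_T\le C(T/u)^{w+\epsilon-1}\|g_u\|_u.$$
Propagate the initial error and the block errors with this bound. Once $|\omega-w|\le\epsilon$,
$$\|g_T-\lambda_Tf\|_T\le Ct^{-b}T^{2\epsilon}(\log T)\,\lambda_T=o(\lambda_T).$$
This proves (17).

*Step 2: a random coordinate with a large effect.* We find a scalar variable with bounded density, independent of the remaining randomness given the states, in which $\hat p_T$ and $\tilde p_T$ are affine. The slope of $\hat p_T$ will have norm at least $T^{w-1}t^{-C_1}$, with $C_1$ independent of $L$. The slope of $\tilde p_T$ will have norm $O(T^{-1/2})$.

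In case (A), start (12) at zero. Choose the inputs $v_s$, $s<t$, so that $M_{s+1}e_s=f(Y_s)$, and let later inputs vanish. Then $g_s=f-A_s^{-1}f$ for $s\le t$, and $|v_s|\le C\|f\|_{\mathcal H}$. By (9), this solution satisfies the hypothesis of Step 1. Since
$$g_T=\sum_{s<t}v_sM_{s+1}h_T^{(s)},$$
some $s<t$ has $\|M_{s+1}h_T^{(s)}\|\ge T^{w-1}t^{-w-3}$. By (16) and (9), $\eta_{s+1}$ is the required variable.

In case (B), each homogeneous step of (12) is within $1/2$ of the identity on $\mathcal H$, and so is invertible. By Lemma 4(b), inverting a late block multiplies the norm by at most $1+C\tau$. Hence the homogeneous solution with $g_t=f$ extends back to date zero, with $\|g_0\|_{\mathcal H}\le t^C$ for large $t$.

Put $h=g_0/\|g_0\|_{\mathcal H}$. The Gaussian draw $p_0-p_*$ is a standard normal multiple of $h$ plus an independent remainder. In that normal variable, $\hat p_T$ has slope $g_T/\|g_0\|_{\mathcal H}$ and $\tilde p_T$ has slope $A_T^{-1}h$. By (17) and (9), these are as required.

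*Step 3: conclusion.* Since $w>1/2$, the slope of $\tilde p_T$ is negligible when $L$ is large. The density is bounded, so with conditional probability $1-O(1/t)$ both $\|\hat p_T-p_*\|$ and $\|\hat p_T-\tilde p_T\|$ exceed $T^{w-1}t^{-C_1-1}$. By Borel–Cantelli, this holds for all large $i$.

By (11), $\mathcal E_T\ge cT^{w-1-(C_1+1)/L}$ along these dates. Consecutive dates have bounded ratio and $T\mathcal E_T^2$ is nondecreasing, so the bound extends to all large $T$. Let $L\to\infty$. ∎

### A.8 Proof of Theorem 3

Let $(d_j)$ be a sequence of bounded functions dense in $\mathcal X$, and let $V_0=\{0\}$. Given the finite-dimensional space $V_{j-1}$, choose a bounded unit vector
$$f_j\perp V_{j-1}+KV_{j-1}+K^*V_{j-1}$$
such that $w_j=\langle f_j,Kf_j\rangle$ is within $1/j$ of $w$. This is possible because the spectral subspaces of $(K+K^*)/2$ around $w$ are infinite dimensional, and bounded functions are dense in every closed subspace of finite codimension.

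Put $V_j=V_{j-1}+\operatorname{span}\{f_j,d_j\}$. Let $u_j$ be a unit vector of $V_j$ orthogonal to $V_{j-1}$ and $f_j$, or zero if there is none. The $f_j$ and the nonzero $u_j$ form an orthonormal basis of bounded functions. The vector $Kf_j-w_jf_j$ is orthogonal to $V_{j-1}$ and to every $f_i$. It therefore lies in the closed span of $\{u_i:i\ge j\}$.

Set
$$\lambda_j=\big\{2^j(1+\|f_j\|_\infty^2+\|u_j\|_\infty^2)\big\}^{-j},$$
and choose increasing integers $T_j\ge\lambda_j^{-j}$. Let $\Omega$ have eigenvalue $c_0\lambda_j$ on $f_j$ and $c_0T_{j+1}^{-3}$ on $u_j$, where $c_0>0$.

Denote the whole eigensystem by $(\mu_i,\psi_i)$. For every $a<1$ we have $\sum_i\mu_i^{1-a}\|\psi_i\|_\infty^2<\infty$. Cauchy–Schwarz and Hölder's inequality then give (2).

For $T_j\le T<T_{j+1}$, use $f_j$ and $w_j$ in (4). Then $\|f_j\|_{\mathcal H}\le CT^{1/(2j)}$, and the last quantity in (4) is at most $CT_{j+1}^{-3}$. So (4) holds.

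Under Assumption 3, take $p_0=p_*$ and apply case (A) of Proposition 1.

In general, take $c_0$ small enough for case (B), and let $p_0=p_*+\sum_i\sqrt{\mu_i}\,\xi_i\psi_i$ with independent standard normal $\xi_i$. Almost surely this function is bounded and, for every $a<1$,
$$\alpha_t(p_*-p_0)^2=\sum_i\frac{\mu_i\xi_i^2}{1+t\mu_i}\le t^{-a}\sum_i\mu_i^{1-a}\xi_i^2=O(t^{-a}).$$
By Fubini's theorem, almost every fixed $p_0$ satisfies the conclusion of Proposition 1.

In both cases every $\theta<1/2$ is allowed, so Theorem 1(ii) gives the matching upper bounds. ∎

### A.9 Proof of Theorem 4

Here
$$Kf(x_1,\dots,x_n)=\int m(x)f(x,x_1,\dots,x_{n-1})\,dx.$$
The range of $K^n$ consists of constants, and $K1=1/R_f$. Hence $\rho=1/R_f$.

For $1\le j\le n$, let $\mathcal X_j$ be the functions of $x_1,\dots,x_j$ whose integral in $x_j$ vanishes. With the constants, these spaces decompose $\mathcal X$ orthogonally. The operator $K$ maps $\mathcal X_1$ into the constants. For $j\ge2$ it maps $\mathcal X_j$ into $\mathcal X_{j-1}$, with norm at most $\|m\|$. So for $f=\sum_jf_j$ with $f_j\in\mathcal X_j$,
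$$\langle f,Kf\rangle\le\|m\|\sum_{j=2}^n\|f_{j-1}\|\|f_j\|\le\|m\|\cos\frac\pi{n+1}\,\|f\|^2.$$
The last step uses the largest eigenvalue of a path with $n$ vertices, whose unit eigenvector is $(c_j)$.

Each $U_j$ is an isometry into $\mathcal X_j$, and $KU_j=\|m\|U_{j-1}$ for $j\ge2$. Equality therefore holds on the infinite-dimensional range of $U$, while the inequality holds on a subspace of codimension one. Thus $w=\|m\|\cos(\pi/(n+1))$. Since $\|m\|^2=(1+\mathrm{SR}^2)/R_f^2$, the formula follows. The case $w<1$ is Theorem 1(i).

For the prior (5), $\mathcal H$ embeds continuously in the $1/2$-Hölder functions. This gives (2) with $a=1/(n+1)$. The space $\mathcal H$ is dense in $\mathcal X$ because it contains the space of the squared exponential kernel. So the prior is regular.

To check (4), let $N=\lceil\log T\rceil$. Choose a unit vector $h$, orthogonal to $m$, in the span of the Legendre polynomials of degrees $N$ and $N+1$ on $[0,1]$. Put $f_T=Uh$ and $w_T=w$. By Markov's polynomial inequality in $L^2$,
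$$\|f_T\|_{\mathcal H}\le\|h'\|\le CN^2.$$
With $c_{n+1}=0$,
$$z_T=\sum_{j=1}^n(\|m\|c_{j+1}-wc_j)\,U_jh.$$
This vector is orthogonal to the range of $U$, so the Brownian term contributes nothing to $\langle z_T,\Omega z_T\rangle$. The kernel of $\Xi$ is a product over coordinates, so
$$\langle z_T,\Omega z_T\rangle\le C\iint h(x)h(x')e^{-(x-x')^2}dx\,dx'.$$
Taylor terms of degree below $N$ integrate to zero against $h$. The right side is therefore at most $C/\lceil N/2\rceil!$, which is below $T^{-2}$ for large $T$.

If $w>1$ and Assumption 3 holds, Proposition 1(A) and Theorem 1(ii) with $\theta=0$ give $\mathcal E_T=T^{w-1+o(1)}$. ∎
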